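# A short convergence proof for an inertial algorithm for monotone inclusion and demimetric fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Anjali, Mehra, Chugh, Haque and Mlaiki for a monotone inclusion and a finite family of $\xi$-demimetric mappings in a real Hilbert space. The proof rests on one estimate: outside any fixed ball around the limit, every sufficiently late step contracts the distance to the limit, up to the inertial term. It needs no preliminary proof of boundedness, no division into cases and no lemma of Maingé type. The published statement leaves the relaxation parameters $q_n$ unrestricted and is false in that form. We assume $0<q_n\le 1-\xi$ and $\gamma_n/q_n\to0$, where $\gamma_n$ are the viscosity parameters. This is less than the published argument tacitly uses. As the original definitions require, the preconditioner is invertible and the contraction constant is less than one. All other hypotheses are kept or weakened.

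**Keywords:** monotone inclusion problem; demimetric mapping; viscosity approximation; inertial algorithm; strong convergence

**Mathematics Subject Classification:** 47H05, 47H10, 47J25, 65K15

## 1. Introduction

Let $H$ be a real Hilbert space. Given a cocoercive operator $A$, a maximal monotone operator $B$ and demimetric mappings $S_0,\dots,S_{N-1}$ on $H$, we consider the problem of finding a point of

$$\Omega=(A+B)^{-1}(0)\cap\bigcap_{i=0}^{N-1}Fix(S_i).\tag{1.1}$$

Splitting methods for the inclusion $0\in(A+B)\zeta$ go back to Lions and Mercier [1]. Lorenz and Pock [2] combined inertial extrapolation with the forward-backward operator

$$J=(I+\lambda M^{-1}B)^{-1}(I-\lambda M^{-1}A),\tag{1.2}$$

where $M$ is a preconditioner, and obtained weak convergence. Altiparmak and Karahan [3] obtained strong convergence by adding a viscosity step in the sense of Moudafi [4]. In 2023, Anjali et al. [5] included the mappings $S_i$ in that step. Their main result [5, Theorem 3.1] asserts that the resulting method, Algorithm 3.1 below, converges strongly to a point of $\Omega$.

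The argument in [5] follows a common pattern. It bounds the iterates, derives a recursion for squared distances, and splits into two cases according to whether these distances are eventually monotone. It then follows the residuals through all stages of the algorithm and applies lemmas of Xu [6] and Maingé [7].

Several shorter forms of this pattern are known. Saejung and Yotkaew [8] and He and Yang [9] moved the case distinction into lemmas on real sequences. Barros et al. [10] recently used a related lemma for Halpern's iteration in finite dimensions. Saejung and Wongchan [11] and Aoyama and Kohsaka [12] proved general theorems for strongly quasi-nonexpansive sequences. From a theorem of this kind, Aoyama [13, Theorem 5.1] deduced convergence of an anchored combination of two mappings, which is close to the last line of Algorithm 3.1 without inertia. Another route, found for instance in [14], avoids the two cases. After bounding the iterates, it puts the residual divided by the anchoring parameter into the coefficient in Xu's lemma, and studies the upper limit of that coefficient.

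We use the same quotient as [14]. We also borrow the idea of freezing the contraction at the limit point, as in Suzuki [15], and that of proving descent outside a small ball, which is familiar from the hybrid steepest descent method [16]. The contributions of this paper are the following.

- We reduce the theorem to the estimate
$$r_{n+1}\le\Big(1-\frac{1-k}{2}\gamma_n\Big)\big(\max\{r_n,\eta\}+e_n\big),\tag{1.3}$$
valid for each $\eta>0$ and all large $n$. Here $r_n$ is the distance to the limit, $e_n$ is the length of the inertial term and $k<1$ is the contraction constant. The estimate is proved without knowing that the iterates are bounded, and convergence follows by iterating it.
- We obtain all residuals at one point from a single expansion of a square. The first three lines of the algorithm enter only through the triangle inequality, so conditions (i) and (ii) of [5, Theorem 3.1] can be dropped.
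- We work with the stated hypothesis $\sum e_n<\infty$. The proof in [5] uses $e_n/\gamma_n\to0$, which summability does not imply.

The statement in [5] has no condition on the parameters $q_n$, and Section 4 shows that it fails without one. We use condition (C4) below. Remark 3.1 compares our hypotheses with those of [5].

## 2. Preliminaries

Throughout, $M$ is a bounded, linear, self-adjoint, positive definite and invertible operator on $H$. Invertibility is presupposed by (1.2). Put $\langle x,y\rangle_M=\langle x,My\rangle$ and $\|x\|_M^2=\langle x,x\rangle_M$. Since $M^{-1}$ is bounded, the $M$-norm is equivalent to the original norm. Hence $(H,\langle\cdot,\cdot\rangle_M)$ is a Hilbert space with the same strongly and weakly convergent sequences.

**Definition 2.1.** [5] A mapping $U:H\to H$ is called

(i) *$M$-cocoercive* if $\langle x-y,Ux-Uy\rangle\ge\|Ux-Uy\|_{M^{-1}}^2$ for all $x,y\in H$;

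(ii) a *$k$-contraction* for the $M$-norm, where $0\le k<1$, if $\|Ux-Uy\|_M\le k\|x-y\|_M$ for all $x,y\in H$;

(iii) *$\xi$-demimetric* for the $M$-norm, where $\xi<1$, if $Fix(U)\neq\emptyset$ and
$$2\langle x-z,x-Ux\rangle_M\ge(1-\xi)\|x-Ux\|_M^2\quad\text{for all }x\in H,\ z\in Fix(U);$$

(iv) *demiclosed at the origin* if $x_n\rightharpoonup x$ and $Ux_n\to0$ imply $Ux=0$.

Besides Banach's contraction principle, we use three textbook facts about Hilbert spaces [17].

- Every bounded sequence has a weakly convergent subsequence.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$.
- If $T$ is maximal monotone and $\lambda>0$, then $(I+\lambda T)^{-1}$ is single-valued and everywhere defined (Minty's theorem).

The next lemma is also standard [17, Proposition 26.1]. We include its proof.

**Lemma 2.1.** *Let $A$ be $M$-cocoercive, $B$ maximal monotone and $0<\lambda<2$. Then (1.2) defines a mapping $J:H\to H$ with $Fix(J)=(A+B)^{-1}(0)$, and $D=I-J$ satisfies*

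$$\langle x-y,Dx-Dy\rangle_M\ge(1-\lambda/4)\|Dx-Dy\|_M^2\quad\text{for all }x,y\in H.\tag{2.1}$$

*In particular, $J$ is nonexpansive for the $M$-norm and $D$ is demiclosed at the origin.*

*Proof.* Since $\langle x,M^{-1}b\rangle_M=\langle x,b\rangle$, the operator $M^{-1}B$ is maximal monotone for the $M$-inner product. So $Jx$ is the unique point satisfying
$$x-Jx-\lambda M^{-1}Ax\in\lambda M^{-1}B(Jx),$$
and this identifies $Fix(J)$. Put $v=x-y$, $d=Dx-Dy$ and $g=M^{-1}(Ax-Ay)$. Monotonicity gives $\langle d-\lambda g,v-d\rangle_M\ge0$, and cocoercivity gives $\langle g,v\rangle_M\ge\|g\|_M^2$. Therefore
$$\langle v,d\rangle_M\ge\|d\|_M^2+\lambda\big(\|g\|_M^2-\langle g,d\rangle_M\big)\ge(1-\lambda/4)\|d\|_M^2.$$
As $1-\lambda/4>1/2$, we get $\|v-d\|_M\le\|v\|_M$, so $J$ is nonexpansive. Finally, if $x_n\rightharpoonup y$ and $Dx_n\to0$, then the left side of (2.1) with $x=x_n$ tends to zero. Hence $Dy=0$. ∎

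## 3. Main result

From now on, all norms, inner products and projections are those defined by $M$, and we omit the subscript. The standing assumptions are these:

- $A:H\to H$ is $M$-cocoercive, $B:H\to2^H$ is maximal monotone for the original inner product, and $0<\lambda<2$;
- $S_0,\dots,S_{N-1}:H\to H$ are $\xi$-demimetric, and each $I-S_i$ is demiclosed at the origin;
- $h:H\to H$ is a $k$-contraction, and the set $\Omega$ in (1.1) is nonempty.

**Algorithm 3.1.** [5] Choose $\zeta_0,\zeta_1\in H$. For $n\ge1$, put

$$\begin{cases}\varphi_n=\zeta_n+\epsilon_n(\zeta_n-\zeta_{n-1}),\\ \upsilon_n=(1-\alpha_n)\varphi_n+\alpha_nJ\varphi_n,\\ \kappa_n=J\big((1-\beta_n)\upsilon_n+\beta_nJ\upsilon_n\big),\\ \zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n-\delta_n)J\kappa_n+\delta_nW_n\kappa_n,\end{cases}\tag{3.1}$$

where $W_n=\frac1N\sum_{i=0}^{N-1}\big((1-q_n)I+q_nS_i\big)$, $\epsilon_n\ge0$, $\alpha_n,\beta_n\in[0,1]$ and $\gamma_n,\delta_n\in(0,1)$.

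Write $e_n=\epsilon_n\|\zeta_n-\zeta_{n-1}\|$. Throughout this section we assume:

**(C1)** $\gamma_n\to0$ and $\sum\gamma_n=\infty$;

**(C2)** $\sum e_n<\infty$;

**(C3)** $0<\liminf\delta_n\le\limsup\delta_n<1$;

**(C4)** $0<q_n\le1-\xi$ and $\gamma_n/q_n\to0$.

To treat $J$ and the $S_i$ together, put $\tau=2-\lambda/2>1$ and
$$D_i=(1-\xi)(I-S_i)\quad(0\le i<N),\qquad D_N=\tau(I-J).$$
These mappings are demiclosed at the origin, and $\Omega$ is their set of common zeros. By Definition 2.1(iii) and (2.1), every $z\in\Omega$ satisfies

$$2\langle x-z,D_ix\rangle\ge\|D_ix\|^2\quad\text{for all }x\in H,\ 0\le i\le N.\tag{3.2}$$

Conversely, (3.2) with $x=z$ gives $z\in\Omega$. Each inequality in (3.2) is affine in $z$, so $\Omega$ is closed and convex (this argument is from [18]). Hence the contraction $P_\Omega h$ has a unique fixed point $\zeta^*$, and $u=h(\zeta^*)-\zeta^*$ satisfies

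$$\langle u,z-\zeta^*\rangle\le0\quad\text{for all }z\in\Omega.\tag{3.3}$$

Put $r_n=\|\zeta_n-\zeta^*\|$ and $R_n=\sum_{i=0}^N\|D_i\kappa_n\|^2$, and define $y_n$ by
$$\zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n)y_n.$$

**Lemma 3.1.** *There is $c>0$ such that, for all large $n$,*

$$\|y_n-\kappa_n\|^2\le R_n\qquad\text{and}\qquad\|y_n-\zeta^*\|^2\le(r_n+e_n)^2-c^2q_nR_n.\tag{3.4}$$

*Proof.* With $\sigma_n=\delta_n/(1-\gamma_n)$, the last line of (3.1) reads
$$y_n=\kappa_n-\sum_{i=0}^Nw_{n,i}D_i\kappa_n,\qquad w_{n,i}=\frac{\sigma_nq_n}{N(1-\xi)}\ \ (i<N),\qquad w_{n,N}=\frac{1-\sigma_n}{\tau}.$$
By (C1) and (C3), $\sigma_n$ eventually stays in a compact subinterval of $(0,1)$. Since $0<q_n\le1-\xi$ and $\tau>1$, there is $c\in(0,1)$ such that, for large $n$,
$$w_{n,i}\ge cq_n\quad(0\le i\le N),\qquad\sum_iw_{n,i}\le\sigma_n+\frac{1-\sigma_n}{\tau}\le1-c.$$
The Cauchy–Schwarz inequality now gives
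$$\|y_n-\kappa_n\|^2\le(1-c)\sum_iw_{n,i}\|D_i\kappa_n\|^2\le R_n.$$
Expanding the square and using (3.2), we obtain
$$\|y_n-\zeta^*\|^2\le\|\kappa_n-\zeta^*\|^2-\sum_iw_{n,i}\|D_i\kappa_n\|^2+\|y_n-\kappa_n\|^2\le\|\kappa_n-\zeta^*\|^2-c^2q_nR_n.$$
Finally, $J$ is nonexpansive and fixes $\zeta^*$, so $\|\kappa_n-\zeta^*\|\le\|\upsilon_n-\zeta^*\|\le\|\varphi_n-\zeta^*\|\le r_n+e_n$. ∎

The next lemma is the central step. It says that a small displacement of $y_n$ in the direction $u$ costs much less than the triangle inequality allows.

**Lemma 3.2.** *Let $\eta,\mu>0$, $t_n=\gamma_n/(1-\gamma_n)$ and $\rho_n=\max\{r_n,\eta\}+e_n$. Then, for all large $n$,*

$$\|y_n-\zeta^*+t_nu\|\le(1+\mu t_n)\rho_n.\tag{3.5}$$

*Proof.* Suppose that (3.5) fails for infinitely many $n$. Consider only those of them for which (3.4) holds. Since $\|y_n-\zeta^*\|\le\rho_n$, the triangle inequality forces $\mu\rho_n<\|u\|$. So these $y_n$ are bounded.

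Square the reverse of (3.5), insert (3.4), cancel $\rho_n^2$ and divide by $t_n$. As $\rho_n\ge\eta$, this gives

$$2\mu\eta^2+c^2\frac{q_n}{t_n}R_n\le2\langle u,y_n-\zeta^*\rangle+t_n\|u\|^2.\tag{3.6}$$

The right side is bounded and $q_n/t_n\to\infty$, so $R_n\to0$. Pass to a subsequence with $y_n\rightharpoonup z$. Then $\kappa_n\rightharpoonup z$ by (3.4), and $D_i\kappa_n\to0$ for every $i$. Demiclosedness gives $z\in\Omega$. Now (3.6) and (3.3) yield $\mu\eta^2\le\langle u,z-\zeta^*\rangle\le0$, a contradiction. ∎

**Theorem 3.1.** *Under the standing assumptions and (C1)–(C4), the sequence $\{\zeta_n\}$ of Algorithm 3.1 converges strongly to the unique point $\zeta^*\in\Omega$ satisfying $\zeta^*=P_\Omega h(\zeta^*)$.*

*Proof.* Fix $\eta>0$ and put $\mu=(1-k)/2$. We have
$$\zeta_{n+1}-\zeta^*=\gamma_n\big(h(\zeta_n)-h(\zeta^*)\big)+(1-\gamma_n)(y_n-\zeta^*+t_nu).$$
For large $n$, Lemma 3.2 therefore gives
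$$r_{n+1}\le k\gamma_n\rho_n+(1-\gamma_n+\mu\gamma_n)\rho_n=(1-\mu\gamma_n)\rho_n,$$
which is (1.3). Put $s_n=\max\{r_n-\eta,0\}$, so that $\rho_n=s_n+\eta+e_n$. Then $s_{n+1}\le(1-\mu\gamma_n)s_n+e_n$. Hence, for all large $m$ and all $n\ge m$,
$$s_{n+1}\le s_m\prod_{j=m}^n(1-\mu\gamma_j)+\sum_{j=m}^\infty e_j.$$
Let $n\to\infty$ and then $m\to\infty$. By (C1) and (C2), $s_n\to0$, that is, $\limsup r_n\le\eta$. Since $\eta$ was arbitrary, $r_n\to0$. ∎

**Remark 3.1.** Conditions (iii), (iv) and (v) of [5, Theorem 3.1] imply (C1), (C2) and (C3), respectively. Its conditions (i) and (ii), which keep $\alpha_n$ and $\beta_n$ away from $0$ and $1$, are not needed. Neither is its bound $\epsilon_n\le\theta<1$. The remaining conventions compare as follows.

(a) The step size in [5, Lemma 2.4] lies in $(0,1]$, and we allow $(0,2)$.

(b) No range for $q_n$ is stated in [5]. However, Lemma 3.2 there needs $0<q_n\le1-\xi$ in order to apply Lemma 3.1 there. Moreover, Lemma 3.3 there passes from $\kappa_n-W_n\kappa_n\to0$ to fixed points of the $S_i$, a step that needs $\liminf q_n>0$. These two requirements imply (C4), which also admits sequences $q_n\to0$.

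(c) Section 3 of [5] prints $k\in(0,1]$, whereas Definition 2.4 there requires $k<1$. Example 4.2 shows that $k=1$ must be excluded.

**Remark 3.2.** Theorem 3.1 also holds with $e_n/\gamma_n\to0$ in place of (C2). Indeed, (C2) was not used to prove (1.3). Once $e_n\le\mu\eta\gamma_n$, that estimate gives $s_{n+1}\le(1-\mu\gamma_n)s_n$, so again $s_n\to0$.

## 4. Numerical examples

The following examples can be checked by hand. They show that neither the upper bound nor the limit condition in (C4) can simply be deleted, and that $k<1$ is needed. Take $H=\mathbb R$, $M=I$, $A=B=0$, $\lambda=1$, $N=1$, $\xi=-1$ and
$$\epsilon_n=0,\qquad\alpha_n=\beta_n=\delta_n=\tfrac12,\qquad\gamma_n=\frac1{n+2}.$$
Then $J=I$, $\kappa_n=\zeta_n$, and conditions (i)–(v) of [5, Theorem 3.1] hold.

**Example 4.1.** Let $S_0\equiv0$ and $h\equiv1$. The mapping $S_0$ is $(-1)$-demimetric, $\Omega=\{0\}$, and
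$$\zeta_{n+1}=\gamma_n+(1-\gamma_n-q_n/2)\zeta_n.$$

*Case 1.* Let $q_n=2$ and $\zeta_1=1/2$, so that (C4) holds. Then $\zeta_{n+1}=\gamma_n(1-\zeta_n)\in[0,\gamma_n]$, and $\zeta_n\to0$.

*Case 2.* Let $q_n=2\gamma_n$ and $\zeta_1=1/2$. Then $0<q_n\le1-\xi$, but $\zeta_n=1/2\notin\Omega$ for all $n\ge1$.

*Case 3.* Let $q_n=8$ and $\zeta_1=1$. Then $\gamma_n/q_n\to0$, but $|\zeta_{n+1}|\ge(3+\gamma_n)|\zeta_n|-\gamma_n$. By induction, $|\zeta_n|\ge3^{n-1}$.

**Example 4.2.** Let $S_0=I$, $q_n=1$ and $h(\zeta)=\zeta+1$, so that $k=1$. Then $\Omega=\mathbb R$ and $\zeta_{n+1}=\zeta_n+\gamma_n$. Hence $\zeta_n\to\infty$.

## 5. Conclusions

With the missing condition on $q_n$ supplied by (C4), the convergence theorem of [5] follows from one expansion of a square, one weak compactness argument and the iteration of (1.3). The proof covers summable inertial terms, arbitrary $\alpha_n,\beta_n\in[0,1]$ and every step size $\lambda\in(0,2)$.
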